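# A Short Proof of the Guarantees for Coordinated Inventory Stocking and Assortment Customization

Claude

*Autonomous unpublished manuscript*

A retailer fills a facility that holds $K$ units with $n$ kinds of products, and then customizes the assortment shown to each arriving customer. For this problem, Bai, El Housni, Rusmevichientong and Topaloglu obtained a $\frac14(1-\frac1e)$-approximation under the multinomial logit model and a $(1-(\sqrt2+1)\sqrt[3]{n/K})$-approximation under general choice. We give short, self-contained proofs of both guarantees and improve both. Under the multinomial logit model, we draw the $K$ units independently according to one linear program and let each unsold unit volunteer independently for each customer. After derandomizing the draw, we obtain a $0.249$-approximation. Under any substitutable choice model whose single-customer assortment problem is efficiently solvable, and for $K\ge n$, a uniform safety stock and one variance calculation yield a $(1-\frac54\sqrt{n/K})$-approximation. Both algorithms run in polynomial time when the arrival probabilities are listed period by period, and both pair deterministic stocking quantities with a randomized policy. If the stocking quantities may be random as well, then a threshold raises the first guarantee to $\frac12(1-\frac1e)$ in expectation.

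## 1. Introduction

An online retailer with a small warehouse decides what to stock before any customer arrives. During the season, it decides what to show each customer, knowing her type and the remaining inventories. The two decisions are linked, since the value of a stocked unit depends on who will see it and what it will be shown next to. Bai et al. (2025) formulated this problem and gave its first performance guarantees. Their main result, Theorem 4.1 in the July 2024 manuscript, is a $\frac14(1-\frac1e)$-approximation under the multinomial logit model, together with a $(1-(\sqrt2+1)\sqrt[3]{n/K})$-approximation under a general choice model when $K\ge n$.

Their proof treats the two decisions one after the other. For stocking under the multinomial logit model, they replace a fluid linear program with a second one, establish its submodularity through duality, and invoke submodular maximization. For customization, they compare two dynamic programs and prove a tail inequality for sums of Bernoulli random variables. In this paper, we show that none of these steps is needed if both decisions are read from the same fractional solution.

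**Technical Contributions:** Each guarantee follows from one linear program and a direct estimate of expected sales.

*Multinomial Logit Model.* We draw each of the $K$ units independently according to the solution of a compact linear program. When a customer arrives, each unsold unit flips a coin to decide whether to volunteer, and we offer the products of the volunteers. The inequality $1+\sum_k v_k\le\prod_k(1+v_k)$ bounds the selling probability of a unit from below by a product with one factor per unit. By independence, its expectation factors, which gives the guarantee and also makes derandomization immediate. The resulting factor is $0.249$, compared with $\frac14(1-\frac1e)\approx0.158$.

*General Choice Model.* We scale down the fluid demands and add the same safety stock to every product. A product either sells out or remains available to all of its demand, and one quadratic inequality covers both cases. The resulting factor is $1-\frac54\sqrt{n/K}$. At $K/n=70$, it is about $0.85$, where Bai et al. (2025) report about $0.5$.

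*Positioning Our Work.* The only outside results that we use are the polynomial solvability of linear programs and, for general choice, the ellipsoid method. Our main aim is simplicity, and $0.249$ is below the best constant known to us, which is $\frac12(1-\frac1e)-\epsilon$. In an appendix that is not needed for the main theorem, we reach $\frac12(1-\frac1e)$ with the same linear program, but with random stocking quantities.

**Related Literature:** We know of two other routes to the multinomial logit guarantee. Sun et al. (2024) obtain $\frac12(1-\frac1e)-\epsilon$ through structural properties of the fluid consumption process, a submodular order property and a threshold augmentation algorithm. Feldman et al. (2026) reduce the problem to static assortment customization, obtaining a randomized guarantee that approaches $0.243$. Their reduction uses a static approximation algorithm as a separation oracle, bounds on truncated Poisson demand and dependent rounding. Both papers also cover random numbers of customers, which we do not. We are not aware of an earlier improvement of the cube-root rate for this problem.

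Rounding a linear program is an established approach in nearby problems. Epstein and Ma (2024) apply dependent rounding to inventory placement. El Housni and Hennebelle (2026) give a simple $\frac12$-approximation for static customization, which involves a single customer. Their linear program also bounds the purchase probability of a product by its availability times its stand-alone purchase probability, and our appendix adapts their threshold argument.

We borrow several other ideas. Our linear programs are variants of the choice-based program of Gallego et al. (2004) and the sales-based program of Gallego et al. (2015). Independent proposals by resources appear in online matching in Braverman et al. (2022) and in online assortment optimization in Zhang et al. (2026). Our collision calculation is the familiar one for random access channels; see Roberts (1975). Independent rounding and its derandomization are classical; see Raghavan (1988). Under general choice, the linear program, the policy and the form of the stocking rule are those of Bai et al. (2025), and our quadratic bound is in the spirit of Gallego and Moon (1993). There, our contribution is the analysis, which uses the safety stock directly.

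**Organization:** Section 2 gives the model and Section 3 states the main theorem. Sections 4 and 5 prove its two parts. Section 6 concludes.

## 2. Problem Formulation

We use the model of Bai et al. (2025). The products are $\mathcal N=\{1,\dots,n\}$, the customer types are $\mathcal M=\{1,\dots,m\}$ and the time periods are $1,\dots,T$. A sale of product $i$ earns $r_i\ge0$. Independently across periods, at most one customer arrives in period $t$, and a customer of type $j$ arrives with probability $\lambda_{jt}$. We write $\tau_j=\sum_t\lambda_{jt}$ and discard any type with $\tau_j=0$.

A customer of type $j$ who is offered $S\subseteq\mathcal N$ buys product $i$ with probability $\phi_{ij}(S)$, which is zero for $i\notin S$. Choices are *substitutable*, meaning that $\phi_{ij}(S)\ge\phi_{ij}(Q)$ whenever $i\in S\subseteq Q$. In the *multinomial logit model*, there are weights $v_{ij}\ge0$ such that $\phi_{ij}(S)=v_{ij}/(1+v_j(S))$ for $i\in S$, where $v_j(S)=\sum_{k\in S}v_{kj}$.

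A solution consists of stocking quantities $\boldsymbol c\in\mathbb Z_+^n$ with $\sum_i c_i\le K$, where $K\ge1$ is an integer, and a possibly randomized policy. The policy observes the type of each customer and offers her a subset of the products in stock. We let $\mathsf{opt}$ be the largest total expected revenue of any solution. A solution is *$\beta$-approximate* if its total expected revenue is at least $\beta\,\mathsf{opt}$.

The data are rational and the input lists every $\lambda_{jt}$, so $T$ is at most the input size. For a general choice model, we assume that we can evaluate $\phi_{ij}(S)$ and solve

$$\max_{S\subseteq\mathcal N}\ \sum_{i\in\mathcal N}(r_i-\eta)\,\phi_{ij}(S)\tag{1}$$

in polynomial time for any type $j$ and rational $\eta\ge0$. Problem (1) is a special case of the column generation subproblem that Bai et al. (2025) assume to be tractable.

## 3. Fluid Bound and Main Results

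Let $\boldsymbol w=(w_j:j\in\mathcal M)$ be a collection of probability distributions over assortments. If inventories were unlimited and type $j$ were offered an assortment drawn from $w_j$, then the expected demand for product $i$ would be

$$D_i(\boldsymbol w)=\sum_{j\in\mathcal M}\tau_j\sum_{S\subseteq\mathcal N}w_j(S)\,\phi_{ij}(S).$$

The next lemma is standard, and it contains all that we use about the optimal solution.

**Lemma 3.1 (Fluid Bound)** *There exist $\boldsymbol c^*\in\mathbb Z_+^n$ with $\sum_ic_i^*=K$ and distributions $\boldsymbol w^*$ supported on subsets of $\{i:c_i^*\ge1\}$ such that $D_i(\boldsymbol w^*)\le c_i^*$ for all $i$ and $\sum_ir_i\,D_i(\boldsymbol w^*)=\mathsf{opt}$.*

*Proof:* Take an optimal solution, and pad its stocking quantities $\boldsymbol c^*$ with unused units so that they sum to $K$. Let $\tau_j\,w_j^*(S)$ be the expected number of customers of type $j$ who are offered $S$. Each customer sees exactly one assortment of stocked products, possibly empty, so $w_j^*$ is a distribution with the stated support. The expected sales of product $i$ equal $D_i(\boldsymbol w^*)$, which gives the remaining claims. ■

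We can now state the main theorem.

**Theorem 3.2 (Performance Guarantees)** *In the setting of Section 2, we can compute deterministic stocking quantities and a randomized policy in polynomial time that are*

*(a) $0.249$-approximate under the multinomial logit model;*

*(b) $(1-\frac54\sqrt{n/K})$-approximate under a general substitutable choice model, provided that $K\ge n$ and problem (1) is solvable in polynomial time.*

We prove part (a) in Section 4 and part (b) in Section 5. Because $0.249>\frac14(1-\frac1e)$ and $\frac54\sqrt x\le(\sqrt2+1)\sqrt[3]x$ for $x\in[0,1]$, the theorem implies both guarantees of Bai et al. (2025).

## 4. Stocking and Customization under the Multinomial Logit Model

Stocking more than $T$ units of a product is never useful, so in this section we assume that $K\le nT$. Thus, $K$ is polynomial in the input size.

Let $p_{ij}=v_{ij}/(1+v_{ij})$ be the probability that type $j$ buys product $i$ when it is offered alone. To measure how much a unit of product $k$ interferes with a unit of product $i$, set $a_{ikj}=p_{kj}$ for $k\ne i$ and $a_{iij}=1$. We use the linear program

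$$
\begin{aligned}
\mathsf{lp}=\max_{\boldsymbol c,\boldsymbol z\ge0}\quad&\sum_{i\in\mathcal N}\sum_{j\in\mathcal M}r_i\,\tau_j\,p_{ij}\,z_{ij}\\
\text{s.t.}\quad&\sum_{i\in\mathcal N}c_i=K,\qquad\sum_{j\in\mathcal M}\tau_j\,p_{ij}\,z_{ij}\le c_i\quad\forall i,\\
&z_{ij}\le c_i\quad\forall i,j,\qquad\sum_{k\in\mathcal N}a_{ikj}\,z_{kj}\le1\quad\forall i,j.
\end{aligned}\tag{2}
$$

Here, $p_{ij}z_{ij}$ stands for the probability that a customer of type $j$ buys product $i$. Without the third constraint, (2) is the usual sales-based program. The third constraint prevents a small fraction of a unit from attracting customers as a whole unit would.

**Lemma 4.1 (Upper Bound)** *We have $\mathsf{lp}\ge\mathsf{opt}$.*

*Proof:* With $(\boldsymbol c^*,\boldsymbol w^*)$ from Lemma 3.1, set $\boldsymbol c=\boldsymbol c^*$ and

$$z_{ij}=\sum_{S\ni i}w_j^*(S)\,\frac{1+v_{ij}}{1+v_j(S)}.$$

We have $\sum_j\tau_jp_{ij}z_{ij}=D_i(\boldsymbol w^*)$, so the first two constraints hold and the objective value is $\mathsf{opt}$. The third constraint holds because $z_{ij}\le1$ always and $z_{ij}=0$ when $c_i^*=0$. For the fourth, the identity $a_{ikj}(1+v_{kj})=v_{kj}+\mathbf 1(k=i)$ gives

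$$\sum_{k\in\mathcal N}a_{ikj}\,z_{kj}=\sum_{S\subseteq\mathcal N}w_j^*(S)\,\frac{v_j(S)+\mathbf 1(i\in S)}{1+v_j(S)}\le1.\qquad■$$

Let $(\bar{\boldsymbol c},\bar{\boldsymbol z})$ be optimal for (2). For a constant $\alpha\in(0,1)$ to be chosen later, set $q_{ij}=\alpha\bar z_{ij}/\bar c_i$, with $q_{ij}=0$ when $\bar c_i=0$. The second and third constraints give

$$\sum_{j\in\mathcal M}\tau_j\,p_{ij}\,q_{ij}\le\alpha\qquad\text{and}\qquad0\le q_{ij}\le\alpha.\tag{3}$$

We describe a stocking decision by a list $\boldsymbol u=(u_1,\dots,u_K)\in\mathcal N^K$, where $u_\ell$ is the product of unit $\ell$.

**Volunteer Policy:** When a customer of type $j$ arrives, each unsold unit $\ell$ volunteers independently with probability $q_{u_\ell j}$. Offer every product that has a volunteer. If the customer buys a product, then give her its volunteer with the smallest index.

Equivalently, a product $i$ with $x_i$ remaining units is offered independently with probability $1-(1-q_{ij})^{x_i}$. To bound the revenue of the policy, define

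$$b_{\ell j}(\boldsymbol u)=p_{u_\ell j}\,q_{u_\ell j}\prod_{h\ne\ell}\big(1-q_{u_hj}\,a_{u_\ell u_hj}\big),\qquad F(\boldsymbol u)=\sum_{\ell=1}^K\sum_{j\in\mathcal M}r_{u_\ell}\,\tau_j\,b_{\ell j}(\boldsymbol u).$$

In the next lemma, we follow one unit at a time through the selling horizon.

**Lemma 4.2 (Revenue of a List)** *For any list $\boldsymbol u$, the volunteer policy earns a total expected revenue of at least $\frac{1-e^{-\alpha}}{\alpha}F(\boldsymbol u)$.*

*Proof:* Fix a unit $\ell$ and let $i=u_\ell$. Condition on any history in which $\ell$ is unsold and a customer of type $j$ arrives. If the set of volunteers is $B\ni\ell$, then we claim that $\ell$ is sold to this customer with probability at least

$$p_{ij}\prod_{h\in B\setminus\{\ell\}}(1-a_{iu_hj}).$$

If another volunteer is a unit of product $i$, then this expression is zero. Otherwise, $\ell$ is sold whenever the customer picks $i$ from the offered assortment $S$. Since $1+v_j(S)\le\prod_{h\in B}(1+v_{u_hj})$, we get

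$$\phi_{ij}(S)\ge v_{ij}\prod_{h\in B}\frac1{1+v_{u_hj}}=p_{ij}\prod_{h\in B\setminus\{\ell\}}(1-p_{u_hj}),$$

which proves the claim. Averaging over the independent coins gives the expression for $b_{\ell j}(\boldsymbol u)$ with the factors of the sold units omitted. All factors lie in $[0,1]$, so $\ell$ is sold to this customer with probability at least $b_{\ell j}(\boldsymbol u)$.

Let $\mu_\ell=\sum_j\tau_j\,b_{\ell j}(\boldsymbol u)$. Since $b_{\ell j}(\boldsymbol u)\le p_{ij}q_{ij}$, (3) gives $\mu_\ell\le\alpha$. Therefore,

$$\mathbb P\{\ell\text{ is sold}\}\ \ge\ 1-\prod_{t=1}^T\Big(1-\sum_{j\in\mathcal M}\lambda_{jt}\,b_{\ell j}(\boldsymbol u)\Big)\ \ge\ 1-e^{-\mu_\ell}\ \ge\ \frac{1-e^{-\alpha}}{\alpha}\,\mu_\ell,\tag{4}$$

where the last step uses the concavity of $1-e^{-x}$ on $[0,\alpha]$. Multiplying by $r_{u_\ell}$ and summing over $\ell$ completes the proof. ■

It remains to find a list with a large value of $F$. In the next lemma, we show that a random list suffices.

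**Lemma 4.3 (Random List)** *If $U_1,\dots,U_K$ are independent with $\mathbb P\{U_\ell=i\}=\bar c_i/K$, then $\mathbb E\{F(\boldsymbol U)\}\ge\alpha\,e^{-\alpha}\,\mathsf{lp}$.*

*Proof:* We have $\mathbb P\{U_h=k\}\,q_{kj}=\alpha\bar z_{kj}/K$. Conditioning on $U_\ell=i$ and using independence,

$$\mathbb E\{F(\boldsymbol U)\}=K\sum_{i\in\mathcal N}\sum_{j\in\mathcal M}r_i\,\tau_j\,p_{ij}\,\frac{\alpha\bar z_{ij}}K\Big(1-\frac\alpha K\sum_{k\in\mathcal N}a_{ikj}\,\bar z_{kj}\Big)^{K-1}\overset{(a)}\ge\alpha\Big(1-\frac\alpha K\Big)^{K-1}\mathsf{lp}\overset{(b)}\ge\alpha\,e^{-\alpha}\,\mathsf{lp},$$

where $(a)$ is by the fourth constraint in (2), and $(b)$ holds because $(1+\frac\alpha{K-\alpha})^{K-1}\le e^\alpha$. ■

**Proof of Theorem 3.2(a):** Fix $u_1,\dots,u_K$ in turn, each time choosing the product that maximizes the expectation of $F$ over the draws not yet fixed. This expectation never decreases, so the final list satisfies $F(\boldsymbol u)\ge\alpha e^{-\alpha}\,\mathsf{lp}$ by Lemma 4.3. Each expectation is computable in polynomial time, because once we condition on the product of unit $\ell$, each factor in $b_{\ell j}$ depends on a different draw. By Lemmas 4.1 and 4.2, this list and the volunteer policy earn at least $e^{-\alpha}(1-e^{-\alpha})\,\mathsf{opt}$. The factor equals $\frac14$ at $\alpha=\ln2$. To keep all numbers rational, we take $\alpha=\frac23$, for which it exceeds $0.249$. ■

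## 5. Stocking and Customization under a General Choice Model

Let $\delta=\sqrt{n/K}$. The guarantee is vacuous when $K=n$, so we assume that $\delta<1$. Let $\bar{\boldsymbol w}$ be optimal for the linear program

$$\max_{\boldsymbol w}\Big\{\sum_{i\in\mathcal N}r_i\,D_i(\boldsymbol w)\ :\ \sum_{i\in\mathcal N}D_i(\boldsymbol w)\le K,\ \ w_j\text{ is a distribution for each }j\Big\},\tag{5}$$

and write $d_i=D_i(\bar{\boldsymbol w})$. By Lemma 3.1, $\boldsymbol w^*$ is feasible for (5), so $\sum_ir_id_i\ge\mathsf{opt}$.

The dual of (5) has $m+1$ variables, and separating over its constraints amounts to solving (1) for each type. If the columns of a linear program have polynomial encoding length and its dual has a polynomial-time separation oracle, then the ellipsoid method finds an optimal solution of polynomial support in polynomial time; see Section 6.5 in Grötschel et al. (1988). Thus, we can compute $\bar{\boldsymbol w}$ in polynomial time.

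**Safety Stock Policy:** Stock $\widehat c_i=\lfloor(1-\delta)\,d_i+1/\delta\rfloor$ units of product $i$. When a customer of type $j$ arrives, draw $S$ from $\bar w_j$ and offer the products in $S$ that are in stock.

These quantities fit in the facility, because $\sum_i\widehat c_i\le(1-\delta)K+n/\delta=K$. Each is the floor of a quadratic algebraic number, so it can be computed exactly in polynomial time. In the next lemma, we show that every product captures nearly all of its fluid demand, however small that demand is.

**Lemma 5.1 (Sales of a Product)** *Under the safety stock policy, the expected sales of each product $i$ are at least $(1-\frac54\delta)\,d_i$.*

*Proof:* Set $\mu=(1-\delta)d_i$ and $\gamma=(1-\delta)/\delta>0$, so that $\widehat c_i\ge\mu+\gamma$. Let $X$ be the total sales of product $i$. Let $\pi_t$ be the probability of selling it in period $t$, given the history before that period, and let $A=\sum_t\pi_t$. The difference $X-A$ is a sum of martingale differences with conditional variances $\pi_t(1-\pi_t)$, so

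$$\mathbb E\{X\}=\mathbb E\{A\}\qquad\text{and}\qquad\mathbb E\{(X-A)^2\}=\sum_{t=1}^T\mathbb E\{\pi_t(1-\pi_t)\}\le\mathbb E\{X\}.\tag{6}$$

We claim that every sample path satisfies

$$A\ \ge\ \mu-\frac{(X-A)^2}{4\gamma}.\tag{7}$$

If the product never sells out, then substitutability gives $\pi_t\ge\sum_j\lambda_{jt}\sum_S\bar w_j(S)\,\phi_{ij}(S)$ in every period, so $A\ge d_i\ge\mu$. If it sells out, then $X\ge\mu+\gamma$, so $A\ge\mu+\gamma-(X-A)$. In this case, (7) follows because $\gamma-y\ge-y^2/(4\gamma)$ for every real $y$.

Taking expectations in (7) and using (6), we get $(1+\frac1{4\gamma})\,\mathbb E\{X\}\ge\mu$. Therefore,

$$\mathbb E\{X\}\ \ge\ \Big(1-\frac1{4\gamma}\Big)\mu\ =\ \Big(1-\frac54\,\delta\Big)d_i.\qquad■$$

**Proof of Theorem 3.2(b):** If $\delta\ge\frac45$, then there is nothing to prove. Otherwise, by Lemma 5.1, the total expected revenue is at least $(1-\frac54\delta)\sum_ir_id_i\ge(1-\frac54\delta)\,\mathsf{opt}$. ■

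## 6. Conclusions

We proved the two guarantees of Bai et al. (2025), with better factors, by taking the stocking quantities and the policy from a single fractional solution. Under the multinomial logit model, independent units reduce the analysis to the expectation of a product. Under general choice, a safety stock reduces it to a variance bound.

Two questions remain. First, the guarantee of $\frac12(1-\frac1e)$ in Appendix A uses random stocking quantities, and we do not know an equally short derandomization. Second, it would be interesting to see whether a stronger relaxation than (2) takes independent sampling beyond this constant.

## Appendix A: A Better Constant with Random Stocking Quantities

This appendix is not used in the proof of Theorem 3.2. In Section 4, we limited interference by scaling all volunteering probabilities by $\alpha$. Here, we instead keep low-revenue products from volunteering. For each type $j$, set

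$$\theta_j=\frac12\sum_{i\in\mathcal N}r_i\,p_{ij}\,\bar z_{ij},\qquad q_{ij}=\mathbf 1(r_i\ge\theta_j)\,\frac{\bar z_{ij}}{\bar c_i},$$

again with $q_{ij}=0$ when $\bar c_i=0$. Then (3) holds with $\alpha=1$.

The argument below adapts Lemma 2 in El Housni and Hennebelle (2026). That lemma requires each product to be available with at least its fractional probability. Independent draws fall short of this requirement because they can repeat a product, and the fourth constraint in (2) compensates for the shortfall.

**Theorem A.1 (Random Stocking)** *Under the multinomial logit model, stocking the random list $\boldsymbol U$ from Lemma 4.3 and following the volunteer policy with these probabilities earns at least $\frac12(1-\frac1e)\,\mathsf{opt}$, in expectation over the list and the selling process.*

*Proof:* For a fixed list $\boldsymbol u$, redefine $b_{\ell j}(\boldsymbol u)$ as the exact probability that unit $\ell$ is sold to a customer of type $j$ who arrives when all units are unsold. Removing other units cannot lower this probability, since it shrinks the offered assortment and removes rival volunteers. Also, $b_{\ell j}(\boldsymbol u)\le p_{u_\ell j}q_{u_\ell j}$. These are the only two properties used in (4), so the list earns at least $(1-\frac1e)\sum_j\tau_j\sum_\ell r_{u_\ell}b_{\ell j}(\boldsymbol u)$. Because $\sum_j\tau_j\theta_j=\frac12\mathsf{lp}\ge\frac12\mathsf{opt}$, it suffices to show that a customer of type $j$ who faces the full random list generates an expected revenue of at least $\theta_j$.

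Drop the index $j$ and let $H=\{i:r_i\ge\theta\}$. Independently across units, each unit is a volunteer of product $i\in H$ with probability $\bar z_i/K$. Let $S\subseteq H$ be the offered assortment, and let $S_{-\ell}$ be the set of products of the volunteers other than $\ell$. Write $\phi_0(S)=1/(1+v(S))$, and let $f_i=\mathbb E\{\phi_i(S)\}$ for $i\in H\cup\{0\}$. For $i\in H$, the function

$$g_i(Q)=p_i\,\mathbf 1(i\notin Q)\,\phi_0(Q)=p_i\,\phi_0(Q)-(1-p_i)\,\phi_i(Q)$$

is nonincreasing in the set $Q$.

If $\ell$ is the only volunteer of product $i$, then $\phi_i(S)\ge p_i\,\phi_0(S_{-\ell})=g_i(S_{-\ell})$. If product $i$ has a volunteer other than $\ell$, then $g_i(S_{-\ell})=0$. Thus,

$$\phi_i(S)\ge\sum_{\ell=1}^K\mathbf 1(\ell\text{ is a volunteer of product }i)\,g_i(S_{-\ell}).$$

Taking expectations, and using independence along with $S_{-\ell}\subseteq S$, we get

$$f_i\ \ge\ \bar z_i\,\mathbb E\{g_i(S)\}\ =\ p_i\,\bar z_i\,f_0-(1-p_i)\,\bar z_i\,f_i.$$

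With $y_0=1-\sum_kp_k\bar z_k$, the fourth constraint in (2) reads $(1-p_i)\bar z_i\le y_0$. Hence, $y_0\ge0$ and $(1+y_0)f_i\ge p_i\bar z_if_0$ for all $i\in H$. By the definitions of $H$ and $\theta$,

$$\sum_{i\in H}(r_i-\theta)\,p_i\,\bar z_i\ \ge\ \sum_{i\in\mathcal N}(r_i-\theta)\,p_i\,\bar z_i\ =\ 2\theta-\theta(1-y_0)\ =\ \theta(1+y_0).$$

Combining the last two bounds, the expected revenue from the customer is

$$\sum_{i\in H}r_if_i=\theta(1-f_0)+\sum_{i\in H}(r_i-\theta)f_i\ \ge\ \theta(1-f_0)+\theta f_0=\theta.\qquad■$$
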